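# Beyond Micro-batch Clipping: The Large-Sample Error Floor of Private Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping limits the influence of each training example, and any such limit leaves a gradient error that more iterations cannot remove. We determine this floor for differentially private training in the large-sample regime. Consider $n$ Lipschitz and smooth nonconvex losses on $\mathbb R^d$ whose average has a minimizer in the unit ball. The best known upper bound on the gradient norm is $\tilde O(d^{2/3}/(n\epsilon))$, and the best known lower bound is the convex rate $\sqrt d/(n\epsilon)$. We prove that, for all sufficiently large $n$, the minimax rate under concentrated differential privacy is $d^{2/3}/(n\epsilon)$, up to a factor $O(\log^{2/3}d)$. The lower bound holds for every algorithm, even one that sees the entire losses, has unlimited computation and releases only its final model. The proof places $d^{1/3}$ estimation problems in one reused block of parameters and compresses each answer without reducing its privacy cost.

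## 1 Introduction

*Micro-batch clipping* [16] originated in private stochastic gradient descent [1]. Wang [21] interprets it as adaptive data pruning and bounds its gradient norm by a decaying term plus a floor. That work asks what other gradient manipulations can achieve. We study this question under a privacy constraint. If an algorithm may clip, prune and reweight in any way, and may hide all its iterates, how small can it make the gradient?

Table 1 summarizes what is known. Lowy, Ullman and Wright [15] came within a factor $d^{1/6}$ of the convex lower bound and left open whether a different algorithm could remove that factor. We show that, for large samples, none can. Let $\alpha^*(n,d,\epsilon)$ be the minimax expected gradient norm under $(\epsilon^2/2)$-concentrated differential privacy. For large $d$, $\epsilon\le1$ and $n\epsilon\ge\exp(Cd^{4/3})$, we prove

$$
c\,\frac{(d/\log d)^{2/3}}{n\epsilon}\ \le\ \alpha^*(n,d,\epsilon)\ \le\ C\,\frac{d^{2/3}}{n\epsilon}.
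$$

This identifies the dimension exponent as $n\to\infty$. It does not settle the rate for general algorithms when $n$ is polynomial in $d$.

**Table 1: Gradient norm of the empirical loss.** Logarithms are omitted in the first four rows.

| Source | Type | Rate |
|---|---|---|
| Noisy gradient descent [20] | upper | $(\sqrt d/(n\epsilon))^{1/2}$ |
| Variance reduction [3, 19] | upper | $(\sqrt d/(n\epsilon))^{2/3}$ |
| Warm start [15] | upper | $d^{2/3}/(n\epsilon)$ |
| Mean estimation [3] | lower | $\sqrt d/(n\epsilon)$ |
| Theorem 4.1 | upper | $d^{2/3}/(n\epsilon)$ |
| **Theorem 4.2**, large $n$ | **lower** | $(d/\log d)^{2/3}/(n\epsilon)$ |

The main difficulty is that the output has only $d$ coordinates. Training may solve many estimation problems, but the final model has room for only one $d$-dimensional answer.

Our loss solves $K\approx d^{1/3}$ such problems in turn. Each answer locates the data within a tree. A second gradient query uses that tree to produce a label of only $d/K$ bits. The branching of the trees makes each label as costly to release as the original answer, and all $K$ labels fit in the model. The resulting error has order $\sqrt{Kd}/(n\epsilon)$.

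## 2 Background

### 2.1 Private Training

Two datasets are neighbors if they differ in one entry. An algorithm is $(\epsilon,\delta)$-DP if its output laws on neighbors satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$. It is $\rho$-zCDP if their Rényi divergence of each order $\lambda>1$ is at most $\rho\lambda$.

We use the following facts from [6]:

- Gaussian noise of variance $\sigma^2$ makes a statistic of Euclidean sensitivity $s$ satisfy $s^2/(2\sigma^2)$-zCDP.
- The parameters $\rho$ add under adaptive composition.
- $(\epsilon,0)$-DP implies $(\epsilon^2/2)$-zCDP.
- For datasets differing in $b$ entries, $\rho$ becomes $b^2\rho$.

For the same $b$ changes, iterating the definition turns $(\epsilon,\delta)$ into $(b\epsilon,be^{b\epsilon}\delta)$.

### 2.2 Private Stationary Points

Arora et al. [3] prove the lower bound in Table 1 and give an informal argument that methods built from private gradients are hard to improve. Their empirical rate remains the benchmark in recent work [22]. Annamalai [2] gives evidence that hiding iterates need not improve the privacy of DP-SGD on nonconvex losses. Neither of these observations gives a lower bound for arbitrary algorithms.

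Our proof borrows several tools:

- The correlation argument in Lemma 4.4 is a form of fingerprinting [7].
- Encoding graph vertices by flows is inspired by the homology covers of [4, 17].
- Lemma C.2 uses random Fourier features [18].
- Making descent carry out a computation follows the approach of continuous local search lower bounds [12].

## 3 Methodology: Localized Warm Start

Algorithm 1 follows the warm-start framework of [15]. It first runs the exponential mechanism [14] and then a private version of SPIDER [3, 10]. We run the exponential mechanism on shrinking cells. This removes a factor logarithmic in $n$, which matters when $n\to\infty$.

Fix nested partitions $\mathcal P_0,\mathcal P_1,\ldots$ of the unit ball, starting with the ball itself. Cells of $\mathcal P_i$ have diameter at most $2^{1-i}$ and at most $9^d$ children. The usual volume bound on coverings provides such partitions. Write $\mathcal L_S=\frac1n\sum_i\ell_i$ for the empirical loss.

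**Algorithm 1.** Input: $S=(\ell_1,\ldots,\ell_n)$ and $\epsilon\in(0,1]$.

1. Set $T=\lceil d^{1/3}\rceil$ and $\sigma=4\sqrt T/(n\epsilon)$. Start with the unit ball as the current cell.
2. For $i=0,\ldots,\lceil\log_2n\rceil-1$, replace the current cell by a child $Q$, chosen with probability proportional to $\exp(-\beta_i\inf_Q\mathcal L_S)$. Here $\beta_i=n\epsilon\,2^{i/2}/40$.
3. Let $w_0$ be a predetermined point of the final cell.
4. For $t=0,\ldots,nT-1$:
   - If $n$ divides $t$, set $g_t=\nabla\mathcal L_S(w_t)+\mathcal N(0,\sigma^2I)$.
   - Otherwise, set $g_t=g_{t-1}+\nabla\mathcal L_S(w_t)-\nabla\mathcal L_S(w_{t-1})+\mathcal N(0,\sigma^2I/n)$.
   - Set $w_{t+1}=w_t-g_t/(n\|g_t\|)$.
5. Return a uniformly random $\hat w$ among $w_0,\ldots,w_{nT-1}$.

## 4 Convergence Analysis

### 4.1 Assumptions

We use the setting of [15] with its scale parameters fixed. The letters $c,C$ denote positive absolute constants.

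**Assumption 4.1 (Regularity).** Each $\ell_i:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and $1$-smooth, meaning that its gradient is also $1$-Lipschitz.

**Assumption 4.2 (Bounded minimizer).** $\mathcal L_S$ has a global minimizer in the unit ball.

Privacy is required on all datasets satisfying Assumption 4.1. Accuracy is required when Assumption 4.2 also holds. The output may be any point of $\mathbb R^d$.

### 4.2 Convergence Rate of the Localized Warm Start

**Theorem 4.1.** *Algorithm 1 is $(\epsilon^2/2)$-zCDP. Under Assumptions 4.1 and 4.2,*

$$
\mathbb E\|\nabla\mathcal L_S(\hat w)\|\le C\,\frac{d^{2/3}}{n\epsilon}.
$$

*Proof.* In round $i$ of step 2, subtract from every score the value of $\mathcal L_S$ at a fixed point of the current cell. This leaves the sampling law unchanged, and the scores now have sensitivity $2^{2-i}/n$. The round is therefore $(\epsilon2^{-i/2}/5,0)$-DP. These parameters sum to less than $\epsilon/\sqrt2$, so step 2 is $(\epsilon^2/4)$-zCDP.

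Gradients have sensitivity $2/n$, and consecutive gradient differences have sensitivity $2/n^2$. Step 4 therefore costs at most $4T/(n\sigma)^2=\epsilon^2/4$. This proves privacy.

Round $i$ increases the infimum over the current cell by at most $d\log 9/\beta_i$ in expectation. The final cell has diameter at most $2/n$. Hence

$$
\Delta:=\mathbb E\mathcal L_S(w_0)-\min\mathcal L_S\le Cd/(n\epsilon).
$$

The error $e_t=g_t-\nabla\mathcal L_S(w_t)$ is the sum of the noises since the last restart, so $\mathbb E\|e_t\|\le\sqrt{2d}\,\sigma$. Smoothness gives

$$
\mathcal L_S(w_{t+1})\le\mathcal L_S(w_t)-\frac{\|\nabla\mathcal L_S(w_t)\|-2\|e_t\|}{n}+\frac1{2n^2}.
$$

Summing over $t$, we obtain

$$
\mathbb E\|\nabla\mathcal L_S(\hat w)\|\le\frac{\Delta}{T}+\frac{8\sqrt{2Td}}{n\epsilon}+\frac1{2n}. \tag{1}
$$

The choice of $T$ completes the proof. ∎

For convex losses, noisy projected gradient descent [5] supplies $\Delta=O(\sqrt d/(n\epsilon))$ under zCDP. Then (1) with $T=1$ gives the convex rate. The next theorem separates nonconvex losses from convex ones.

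### 4.3 The Error Floor of Every Private Algorithm

**Theorem 4.2.** *Let $d\ge C$, $0<\epsilon\le1$ and $n\epsilon\ge\exp(Cd^{4/3})$. Suppose $\mathcal A$ is either $(\epsilon^2/2)$-zCDP or $(\epsilon,\delta)$-DP with $\delta\le\epsilon/d$. Then some dataset satisfying Assumptions 4.1 and 4.2 has*

$$
\mathbb E\|\nabla\mathcal L_S(\mathcal A(S))\|\ge c\,\frac{(d/\log d)^{2/3}}{n\epsilon}.
$$

*Its losses belong to a finite public family that depends only on $d$.*

*Proof.* We define a decoding problem on a graph, show that it cannot be solved privately, encode it in smooth functions, and realize those functions by datasets. The three lemmas are proved in the appendices.

**Step 1: a graph with long and short labels.** Write $\mathrm{Ham}$ for Hamming distance, and fix $C_0=200^4$. Throughout, $K$ is a sufficiently large integer. Set

$$
r=K^2,\quad R=K^3,\quad k=C_0r,\quad D=C_0R,\quad m=\lfloor\sqrt K/40\rfloor,\quad \nu=\frac1{400C_0}.
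$$

**Lemma 4.3.** *There is a connected $10$-regular graph $G=(V,E)$ with $|V|\le e^{O(K^3)}$, together with labels $u:V\to\{\pm1\}^k$ and $\theta:V\to\{\pm1\}^D$, such that:*

1. *Along each edge, each label changes in one coordinate.*
2. *For every $a\in\{\pm1\}^k$, the set $\{v:\mathrm{Ham}(u(v),a)<r/4\}$ induces a forest.*
3. *For every $a\in\{\pm1\}^D$, the set $\{v:\mathrm{Ham}(\theta(v),a)<R/4\}$ induces a forest.*

Write $\bar u=u/\sqrt k$ and $\bar\theta=\theta/\sqrt D$. Name the endpoints of each edge $e^-$ and $e^+$, and replace the edge by the path

$$
e^-=(e,0),\ (e,1),\ \ldots,\ (e,m),\ (e,m+1)=e^+.
$$

Call its first $m$ edges *slow* and its last edge a *jump*. Each node $z$ of the subdivided graph has an anchor $v(z)\in V$ and a vector $\vartheta(z)$. For $0\le i\le m$, these are

$$
v(e,i)=e^-,\qquad \vartheta(e,i)=(1-i/m)\,\bar\theta(e^-)+(i/m)\,\bar\theta(e^+).
$$

An original vertex $v$ has anchor $v$ and vector $\bar\theta(v)$. Thus a slow edge preserves the anchor and moves $\vartheta$ by $2/(m\sqrt D)=O(K^{-2})$. A jump preserves $\vartheta$ and moves the anchor along an edge of $G$.

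A *state* is a tuple $s=(s_1,\ldots,s_K)$ of nodes. Two distinct states are *adjacent* in either of two cases:

- every coordinate stays fixed or crosses one slow edge;
- exactly one coordinate changes, and it crosses a jump.

The state graph is connected and has $e^{O(K^4)}$ vertices and edges.

**Step 2: the short labels cannot be released privately.** Let $\Pi$ be projection onto $[-k^{-1/2},k^{-1/2}]^k$. For $x=(x_1,\ldots,x_K)\in(\mathbb R^k)^K$, define

$$
\mathrm{err}_s(x)=\frac1K\sum_{j=1}^K\|\Pi x_j-\bar u(v(s_j))\|^2.
$$

**Lemma 4.4.** *Let $M_s$ be a distribution on $(\mathbb R^k)^K$ for each state $s$. Suppose that for all adjacent $s,s'$ and all bounded measurable $Z$,*

$$
\mathrm{TV}(M_s,M_{s'})\le0.55,\qquad
\mathbb E_{M_s}Z-\mathbb E_{M_{s'}}Z\le2\sqrt{\mathbb E_{M_{s'}}Z^2}+\frac{\|Z\|_\infty}{\sqrt K}. \tag{2}
$$

*Then some state $s$ satisfies $\Pr_{x\sim M_s}[\mathrm{err}_s(x)\ge\nu]>1/100$.*

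**Step 3: stationary points reveal the short labels.**

**Lemma 4.5.** *For some $d'=O(K^3\log K)$, there are functions $F_s:\mathbb R^{d'}\to\mathbb R$, a linear map $w\mapsto x(w)$ independent of $s$, and an integer $N_0=K^{O(1)}$ such that:*

1. *$F_s$ is $N_0$-Lipschitz and $N_0$-smooth, and has a global minimizer in the unit ball.*
2. *For adjacent states, $F_s-F_{s'}$ is $1$-Lipschitz and $1$-smooth.*
3. *If $\mathrm{err}_s(x(w))\ge\nu$, then $\|\nabla F_s(w)\|\ge cK^2$.*

Choose $K=\Theta((d/\log d)^{1/3})$ with $d'\le d$ and $K^3\le d$. The functions ignore any remaining coordinates.

**Step 4: from functions to datasets.** A dataset may reveal more than its average loss. We hide this additional information with a random circulation.

Orient the edge set $\mathcal E$ of the state graph. For an edge $e$ from $s$ to $s'$, put $\ell_e=F_{s'}-F_s$. Fix a spanning tree with root $s_0$. Let $t_s\in\mathbb Z^{\mathcal E}$ be the signed tree path from $s_0$ to $s$, and let $\chi_e$ be the signed fundamental cycle of a non-tree edge $e$. Define the random flow

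$$
f_s=t_s+\sum_{e\text{ outside the tree}}a_e\chi_e,
$$

where the $a_e$ are independent and uniform on $\{1,\ldots,K\}$.

Let $b=\lfloor1/\epsilon\rfloor$. Given a flow $f$, form a dataset $S(f)$ as follows:

1. Include $N_0$ copies of $F_{s_0}/N_0$.
2. Reserve $2+K|\mathcal E|$ positions for each edge $e$. Fill the first $|f(e)|$ with $\mathrm{sign}(f(e))\ell_e$ and the rest with zero losses.
3. Repeat every entry $b$ times, and pad to size $n$ with zero losses.

Before padding there are at most $e^{O(K^4)}/\epsilon\le n$ entries. Contributions telescope along paths and cancel around cycles, so

$$
\mathcal L_{S(f_s)}=\frac bnF_s. \tag{3}
$$

Both assumptions hold by Lemma 4.5. Let $M_s$ be the law of $x(\mathcal A(S(f_s)))$. We verify (2).

Suppose $s'$ and $s$ are adjacent. Add to $f_{s'}$ one unit of flow from $s'$ to $s$ along the edge joining them. This changes $b$ dataset entries. The new flow has the form of $f_s$, with at most one coefficient $a_e$ shifted by one. Its law is therefore within total variation $1/K$ of that of $f_s$.

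Let $P,P'$ be the output laws after and before this change. Group privacy is preserved by averaging over the common coefficients $a_e$.

- Under zCDP, their Rényi divergence of order $\lambda$ is at most $\lambda/2$. Pinsker's inequality gives $\mathrm{TV}(P,P')\le1/2$. Order two and Cauchy–Schwarz give
$$\mathbb E_PZ-\mathbb E_{P'}Z\le\sqrt{(e-1)\,\mathbb E_{P'}Z^2}.$$
- Under approximate DP, they are $(1,e/d)$-indistinguishable. Thus $\mathrm{TV}(P,P')\le(e-1)/(e+1)+e/d$. Applying privacy to the positive and negative parts of $Z$ gives
$$\mathbb E_PZ-\mathbb E_{P'}Z\le(e-1)\,\mathbb E_{P'}|Z|+(2e/d)\|Z\|_\infty.$$

Adding the total variation error $1/K$ proves (2) in both cases.

By Lemmas 4.4 and 4.5 and equation (3), some state $s$ satisfies

$$
\mathbb E\|\nabla\mathcal L_{S(f_s)}(\mathcal A(S(f_s)))\|\ge\frac{cbK^2}{100n}\ge\frac{cK^2}{200n\epsilon}.
$$

Some realization of $f_s$ attains this bound, which proves the theorem. ∎

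*Remark.* Only Step 4 needs exponentially many examples. If the output law of $\mathcal A$ depends only on $\mathcal L_S$, as it does for Algorithm 1, then $n\epsilon\ge d^C$ suffices. Represent $s$ by $bN_0$ copies of $F_s/N_0$, padded with zeros. Replacing $b$ zeros by $F_{s'}-F_s$ gives the empirical loss of $s'$, so (2) follows directly.

## 5 Conclusion & Discussion

For large samples, the error floor of private nonconvex training is $d^{2/3}/(n\epsilon)$ up to a factor $O(\log^{2/3}d)$. No choice of micro-batch size, pruning rule or other private procedure lowers this exponent. In this regime, the $d^{1/6}$ gap in [15] is a real cost of nonconvexity.

**Limitations.** The lower bound for all algorithms needs exponentially many examples. It therefore does not exclude a rate of the form $\sqrt d\,\mathrm{polylog}(n)/(n\epsilon)$. The matching bounds concern zCDP. For approximate DP, the upper bound acquires a factor $O(\sqrt{\log(1/\delta)})$, and we do not claim tightness when $\delta$ shrinks with $n$. Algorithm 1 is not computationally efficient, and our results are worst-case statements with unoptimized constants.

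**Future Work.** The main remaining question is whether Theorem 4.2 holds for every algorithm at polynomial sample sizes. It would also be useful to remove the logarithm and to determine the dependence on the radius in Assumption 4.2.

## A Proof for Lemma 4.3

By [9], there is a $10$-regular graph $G_0$ with girth greater than $R$ and $e^{O(R)}$ vertices. Color its edges independently and uniformly from $\{1,\ldots,k\}$.

Call a path of length $r$ *bad* if at least $r/4$ of its edges repeat an earlier color. Each path is bad with probability at most

$$
2^r(r/k)^{r/4}=100^{-r}.
$$

It shares an edge with at most $r^29^r\le36^r$ paths of the same length, including itself. Since $e\cdot0.36^r<1$, the Lovász local lemma [8] gives a coloring with no bad path. On every path of length $r$, more than $r/2$ colors then occur exactly once. Construct a second coloring in the same way, with $(R,D)$ in place of $(r,k)$.

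Form a graph on $V(G_0)\times\{\pm1\}^k\times\{\pm1\}^D$. Crossing an edge of $G_0$ flips the coordinate indicated by its first color in the first string, and by its second color in the second string. Let $G$ be a connected component, and let $u,\theta$ be the two strings. The degree, the size bound and property 1 follow.

A non-backtracking walk of length $r$ in $G$ projects to a path in $G_0$. The $u$-labels of its endpoints therefore differ in more than $r/2$ coordinates. A cycle inside the set in property 2 would give such a walk, by going around the cycle as often as needed. But any two labels in that set differ in fewer than $r/2$ coordinates. This proves property 2, and property 3 is identical. ∎

## B Proof for Lemma 4.4

Suppose the conclusion is false. Put $\hat u_j=\mathrm{sign}(x_j)$, with ties resolved as $+1$. Say that $j$ *fails* if $\mathrm{Ham}(\hat u_j,u(v(s_j)))\ge r/4$. Failure implies

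$$
\|\Pi x_j-\bar u(v(s_j))\|^2\ge r/(4k)=100\nu.
$$

So, at every state, the expected fraction of failing indices is at most $1/100+1/100=1/50$.

**Orientations.** For each $a\in\{\pm1\}^k$, root the trees in property 2 of Lemma 4.3. Orient their edges away from the roots, and orient edges leaving the forest outward. Orient all other edges arbitrarily. Each vertex of the forest has at most one incoming edge. Set $o_a(e)=1$ if $e$ points away from $e^+$, and $o_a(e)=-1$ otherwise.

**A random state.** Choose the coordinates $s_j$ independently, as follows.

- With probability $1/2$, choose a uniform original vertex.
- Otherwise, put $j$ in a set $J$ and take $s_j=(e_j,i_j+b_j)$. Here $e_j\in E$, $i_j\in\{0,\ldots,m-1\}$ and $b_j\in\{0,1\}$ are independent and uniform.

Let $g_j(e,i)$ be the mean of $o_{\hat u_j}(e)$ when $s_j$ is fixed to $(e,i)$ and the other coordinates are random. Let $\pi_j$ be the failure probability of $j$ when $s_j$ is a uniform original vertex. Then $\frac1K\sum_j\pi_j\le1/25$.

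The sum $\sum_e[g_j(e,m+1)-g_j(e,0)]$ equals the sum over $v\in V$ of the expected outdegree minus indegree of $v$, given $s_j=v$. This difference is at least $8$ on success and at least $-10$ on failure. Since $|E|=5|V|$,

$$
\mathbb E_e[g_j(e,m+1)-g_j(e,0)]\ge1.6-3.6\pi_j.
$$

The total variation bound in (2) gives $g_j(e,m+1)-g_j(e,m)\le1.1$. Therefore

$$
\sum_j\mathbb E_e[g_j(e,m)-g_j(e,0)]\ge K(0.5-0.144)\ge K/3.
$$

**The correlation test.** Define $Z=\sum_{j\in J}(2b_j-1)\,o_{\hat u_j}(e_j)$. Averaging over $b_j$ and telescoping over $i_j$ gives

$$
\mathbb EZ=\frac1{4m}\sum_j\mathbb E_e[g_j(e,m)-g_j(e,0)]\ge\frac K{12m}.
$$

Let $s'$ be the state obtained by replacing every $b_j$ with zero. It is equal or adjacent to $s$. An output drawn from $M_{s'}$ is independent of the bits $b_j$, even given $J$ and the edges $e_j$. For that output, $\mathbb EZ=0$ and $\mathbb EZ^2\le K$.

Apply (2) conditionally on all the choices defining $s$, then average using Jensen's inequality. Since $|Z|\le K$, we get $K/(12m)\le3\sqrt K$. This contradicts $m\le\sqrt K/40$. ∎

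## C Proof for Lemma 4.5

Set $\eta=10^{-5}\nu$. For a scalar or vector function $f$, let $\|f\|_*$ be the maximum of $\sup\|f\|$, $\sup\|Df\|_{\mathrm{op}}$ and the Lipschitz constant of $Df$.

### C.1 Recovering a short label from a long one

The label $\bar u$ changes by order $1/K$ along an edge. Given an approximate long label, we can replace it with an approximation that changes by only $O(K^{-2})$.

**Lemma C.1.** *There are $D$-Lipschitz maps $H_v:\mathbb R^D\to\mathbb R^k$ with $\|H_v\|\le1$, such that $\|H_v-H_{v'}\|_\infty\le C/K^2$ for adjacent $v,v'$, and*

$$
\|H_v(y)-\bar u(v)\|\le2\sqrt\eta+8C_0\|y-\bar\theta(v)\|. \tag{4}
$$

*Proof.* For each $a\in\{\pm1\}^D$, root the forest in property 3 of Lemma 4.3. Let $\mathrm{par}$ be its parent map, with each root its own parent. Put $r'=\lceil\eta r\rceil$. For $v$ in this forest, define

$$
h_v(a)=\min\Big\{1,\ 2-\frac{8\,\mathrm{Ham}(\theta(v),a)}R\Big\}\cdot\frac1{r'}\sum_{i=0}^{r'-1}\bar u(\mathrm{par}^iv).
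$$

Set $h_v(a)=0$ outside the forest.

The averages for a vertex and its parent differ by at most $2/r'$, because all but two terms cancel. The first factor, extended by zero, changes by at most $8/R$ along an edge. Hence $\|h_v(a)-h_{v'}(a)\|\le C/K^2$ on every edge. If $\mathrm{Ham}(\theta(v),a)\le R/8$, then also

$$
\|h_v(a)-\bar u(v)\|\le2\sqrt{(r'-1)/k}\le2\sqrt\eta.
$$

Now set $H_v(y)=\mathbb Eh_v(Y)$, where the signs $Y_i$ are independent and $\mathbb EY_i$ is $\sqrt D\,y_i$ clipped to $[-1,1]$. Coupling the signs shows that $H_v$ is $D$-Lipschitz. Moreover,

$$
\mathbb E\,\mathrm{Ham}(Y,\theta(v))\le\tfrac12D\|y-\bar\theta(v)\|.
$$

Markov's inequality at $R/8$ gives (4). ∎

### C.2 Storing parameters in the unit ball

Let $N=D+Kk=2C_0K^3$ and $\zeta=N^{-10}$. Let $\mathcal C\subset\mathbb R^N$ consist of the tuples $\xi=(y,x_1,\ldots,x_K)$ whose blocks all have norm at most one. The next lemma lets a function with small derivatives read such a tuple to high precision.

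**Lemma C.2.** *For some $N'=O(N\log N)$, there is a smooth map $\phi$ from $\mathbb R^N$ to the unit sphere of $\mathbb R^{N'}$, with $\|\phi\|_*\le N^{O(1)}$. There is also a linear operation $q\mapsto q^\sharp$, from scalar or vector Lipschitz functions on $\mathcal C$ to functions on $\mathbb R^{N'}$, such that:*

1. *$\|q^\sharp\|_*\le C(\|q\|_\infty+N^{-6}\mathrm{Lip}(q))$.*
2. *For $\xi\in\mathcal C$, $q^\sharp(\phi(\xi))$ is an average of values of $q$ within distance $\zeta$ of $\xi$.*
3. *If $q\ge0$, then $q^\sharp\ge0$.*

*Proof.* Draw $\omega_1,\ldots,\omega_L$ independently from $\mathcal N(0,9\zeta^{-2}I)$, and put

$$
\phi(\xi)=L^{-1/2}\big(\cos\langle\omega_l,\xi\rangle,\ \sin\langle\omega_l,\xi\rangle\big)_{l\le L}.
$$

The inner product $\langle\phi(\xi),\phi(\xi')\rangle$ is the average of $\cos\langle\omega_l,\xi-\xi'\rangle$. If $\|\xi-\xi'\|\ge\zeta$, its mean is below $0.05$. By Hoeffding's inequality [11], it exceeds $1/4$ with probability at most $e^{-L/50}$.

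Take $L=\lceil CN\log N\rceil$ and a union bound over an $(N^{-12}/8)$-net of these differences. With probability at least $1/2$, we also have $\max_l\|\omega_l\|\le N^{12}$. We can therefore fix $\phi$ so that

$$
\xi,\xi'\in\mathcal C,\quad\|\xi-\xi'\|\ge\zeta\quad\Longrightarrow\quad\|\phi(\xi)-\phi(\xi')\|>1. \tag{5}
$$

Let $\mathrm{dec}(p)\in\mathcal C$ be a measurable choice minimizing $\|\phi(\cdot)-p\|$. Let $\varphi$ be a smooth product density supported in the ball of radius $1/8$, obtained by scaling a fixed one-dimensional bump. Its first and second directional derivatives have $L^1$ norm $O(N'^2)$. Put $\tilde q=(q\circ\mathrm{dec})*\varphi$.

If $\|p-\phi(\xi)\|\le3/8$, then (5) shows that $\tilde q(p)$ averages values of $q$ within distance $\zeta$ of $\xi$. Subtracting the constant $q(\xi)$ before differentiating bounds both derivatives of $\tilde q$ at $p$ by

$$
CN'^2\zeta\,\mathrm{Lip}(q)\le N^{-6}\mathrm{Lip}(q).
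$$

It remains to cut $\tilde q$ off. The function $\mu(p)=\max_{\xi\in\mathcal C}\langle p,\phi(\xi)\rangle$ is convex and $1$-Lipschitz. Its Moreau envelope $\tilde\mu$ with parameter $1/100$ is $1$-Lipschitz and $100$-smooth, and satisfies $\mu-1/200\le\tilde\mu\le\mu$ [13]. Thus

$$
0\le\big(\|p\|^2+1-2\tilde\mu(p)\big)-\mathrm{dist}(p,\phi(\mathcal C))^2\le0.01.
$$

Apply to the expression in parentheses a fixed smooth cutoff with values in $[0,1]$, equal to one below $0.02$ and zero above $0.12$. The resulting function $\kappa$ equals one on $\phi(\mathcal C)$, is supported within distance less than $3/8$ of it, and has $\|\kappa\|_*\le C$. Set $q^\sharp=\kappa\tilde q$. ∎

### C.3 The functions

Fix a smooth nondecreasing $\psi$, equal to zero on $(-\infty,0]$ and one on $[1,\infty)$, with $\psi'\le2$. The window

$$
W_{a,b}(t)=\psi(t-a+1)\,(1-\psi(t-b))
$$

equals one on $[a,b]$ and vanishes outside $(a-1,b+1)$. Let $\mathrm{cl}$ be a smooth radial truncation that is the identity on the ball of radius two and has $\|\mathrm{cl}\|_*\le C$.

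The parameter vector is

$$
w=(\tau,\ y,\ x/\sqrt K,\ p_1,\ p_2,\ p_3),
$$

where $\tau\in\mathbb R$, $y\in\mathbb R^D$, $x\in(\mathbb R^k)^K$, $p_1,p_2\in\mathbb R^{N'}$ and $p_3\in\mathbb R^k$. Its dimension is $O(K^3\log K)$.

The coordinate $\tau$ is a clock that visits the $K$ subproblems periodically. Write $\tau\equiv9(j-1)+t\pmod{9K}$, with $j\in\{1,\ldots,K\}$ and $t\in[0,9)$. Let $x^{-j}$ be $x$ with its $j$th block set to zero. The intended value of $p=(p_1,p_2,p_3)$ is

$$
\Psi(\tau,y,x)=\Big(W_{2,8}(t)\,\phi(y,x^{-j}),\ \ (1-W_{4,5}(t))\,\phi(0,x),\ \ W_{2,8}(t)\,\mathrm{cl}(x_j)\Big).
$$

This map is smooth, and $\|\Psi\|_*\le K^{O(1)}$. Call $w$ *consistent* if $(y,x)\in\mathcal C$ and $p=\Psi(\tau,y,x)$.

Define a $9K$-periodic weight by

$$
\omega(z)=W_{8,9K}(z)\Big(3-\frac z{9K}\Big),\qquad1\le z\le9K+1,
$$

and put $\omega_i(\tau)=\omega(\tau-9(i-1))$. In slot $j$, these weights satisfy:

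- $\omega_i'=-1/(9K)$ for every $i\ne j$;
- $\omega_j=0$ for $t\in[1,7]$;
- $\omega_j'\le3\psi'(t-7)$ throughout the slot.

Fix a state $s$. On $\mathcal C$, define

$$
H_i(y,x)=H_{v(s_i)}(y),\qquad V_i(y,x)=\big(\|\Pi x_i-\bar u(v(s_i))\|^2-\eta\big)_+.
$$

Each $V_i$ is bounded by $4$ and is $4$-Lipschitz. In slot $j$, set

$$
A=\|\mathrm{cl}(y)-\vartheta(s_j)\|^2,\qquad B=\|\mathrm{cl}(p_3)-H_j^\sharp(p_1)\|^2,
$$

$$
\tilde V_i=W_{3,6}(t)\,V_i^\sharp(p_1)+(1-W_{3,6}(t))\,V_i^\sharp(p_2).
$$

With $C_1=576C_0^2$, define

$$
\Phi_s=C_1W_{1,7}(t)A+C_1W_{5,7}(t)B+\sum_{i=1}^K\omega_i(\tau)\tilde V_i.
$$

The first term pulls $y$ toward the long label. The second pulls $x_j$ toward the short label. The third advances the clock while many short labels are wrong. The pieces match across slot boundaries, and $\|\Phi_s\|_*\le CK$.

Consistency is enforced by a penalty that does not depend on $s$. With $h(a)=\sqrt{1+a^2}-1$, let

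$$
P=h(\|p-\Psi\|)+h((\|y\|-1)_+)+\sum_ih((\|x_i\|-1)_+),\qquad U_s=\Phi_s+\Lambda P.
$$

We will take $\Lambda$ to be a sufficiently large fixed power of $K$.

**Minimizer.** All terms of $U_s$ are nonnegative. Take the consistent point with $\tau=0$, $y=0$ and $x_i=\bar u(v(s_i))$. Each $V_i$ vanishes within distance $\zeta$ of $(0,x)$, so $U_s=0$ there. This minimizer has norm $\sqrt2$.

**Sensitivity.** A slow move changes only the vectors $\vartheta(s_i)$, each by $O(K^{-2})$. Only one of them appears in any slot.

A jump changes only $H_i$ and $V_i$, for one index $i$. Their uniform changes are at most $C/K^2$ and $4/k$, respectively, and their Lipschitz constants are at most $N$. Lemma C.2 therefore bounds the changes of $H_i^\sharp$ and $V_i^\sharp$ by $C/K^2$ in $\|\cdot\|_*$. It also gives $\|H_i^\sharp\|_*\le C$.

In both cases, the product rule yields

$$
\|U_s-U_{s'}\|_*\le C/K^2. \tag{6}
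$$

### C.4 A descent direction at every inaccurate point

Since $\psi'=0$ wherever $\psi=0$, compactness gives an absolute constant $\lambda>0$ with

$$
\psi'-2\lambda\psi\le\eta/(4C_1). \tag{7}
$$

First let $w$ be consistent, with $\mathrm{err}_s(x)\ge\nu/2$. Define a direction $\dot w$ as follows:

- Set $\dot\tau=1$.
- If $t\in[0,1]$, set $\dot y=\lambda(\vartheta(s_j)-y)$.
- If $t\in[4,5]$, set $\dot x_j=\lambda(H_j^\sharp(p_1)-x_j)$.
- Give all other blocks of $(y,x)$ zero velocity, and set $\dot p=D\Psi[\dot\tau,\dot y,\dot x]$.

Whenever an argument of $\phi$ moves, the factor multiplying that copy of $\phi$ is zero. Hence $\|\dot w\|\le C$.

The loss uses $p_1$ only for $t\in(2,8)$, where $p_1=\phi(y,x^{-j})$ and $\dot p_1=0$. It uses $p_2$ only for $t\notin[3,6]$, where $p_2=\phi(0,x)$ and $\dot p_2=0$. So the derivatives of $H_j^\sharp$ and $V_i^\sharp$ do not contribute to $\langle\nabla\Phi_s,\dot w\rangle$.

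For $i\ne j$, every value of $V_i^\sharp$ that is used lies within $4\zeta$ of $V_i(y,x)$. These indices therefore contribute at most

$$
-\frac1{9K}\sum_{i\ne j}V_i(y,x)+CK\zeta\ \le\ -\frac19\Big(\frac\nu2-\eta-\frac4K\Big)+CK\zeta.
$$

We bound the remaining terms in three cases.

**Case $t\in[0,1]\cup[4,5]$.** One of the two squared distances is being switched on while its block moves toward the target. Since $A,B\le4$, (7) bounds its contribution by $\eta$. The term $\omega_j\tilde V_j$ contributes at most zero.

**Case $t\in[7,8]$.** We have $\|\vartheta(s_j)-\bar\theta(v(s_j))\|\le2/\sqrt D$ and $\|H_j^\sharp(p_1)-H_j(y,x)\|\le D\zeta$. For large $K$, (4) thus gives

$$
\|x_j-\bar u(v(s_j))\|\le\sqrt B+8C_0\sqrt A+3\sqrt\eta.
$$

It follows that $\tilde V_j\le3B+192C_0^2A+28\eta$. The contribution is at most

$$
\psi'(t-7)\big(3\tilde V_j-C_1A-C_1B\big)\le168\eta.
$$

**All other $t$.** The first two terms of $\Phi_s$ have zero derivative, and $\omega_j\tilde V_j$ has nonpositive derivative.

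Since $\eta=10^{-5}\nu$, these bounds show that for large $K$,

$$
\langle\nabla\Phi_s(w),\dot w\rangle\le-\nu/20. \tag{8}
$$

Now let $w$ be any point with $\mathrm{err}_s(x)\ge\nu$ and $\|\nabla U_s(w)\|\le1$. Then $\|\nabla P(w)\|\le CK/\Lambda$. The $p$-component of $\nabla P$ shows that $\|p-\Psi\|\le CK/\Lambda$. Its other components then show that $\mathrm{dist}((y,x),\mathcal C)\le K^{O(1)}/\Lambda$.

So $w$ is within $K^{O(1)}/\Lambda$ of a consistent point $w^\circ$ with the same clock. For large $\Lambda$, the error at $w^\circ$ is at least $\nu/2$.

Define $\dot w$ by the rules above, using the target from $w^\circ$. This direction preserves $p-\Psi$ to first order. The moving block, if any, heads toward a point of the unit ball. Hence $\langle\nabla P(w),\dot w\rangle\le0$.

Both $\dot w$ and $\nabla\Phi_s(w)$ differ from their counterparts at $w^\circ$ by at most $K^{O(1)}/\Lambda$. These exponents do not depend on $\Lambda$. Taking $\Lambda$ to be a large enough power of $K$, (8) gives

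$$
\langle\nabla U_s(w),\dot w\rangle\le-\nu/40,\qquad\|\dot w\|\le C.
$$

Thus $\|\nabla U_s(w)\|\ge c$ at every point with $\mathrm{err}_s(x)\ge\nu$.

Finally, set $F_s(w)=c'K^2U_s(2w)$, and let $x(w)$ be the tuple $x$ encoded by $2w$. Each $F_s$ has a minimizer of norm $1/\sqrt2$, and its Lipschitz and smoothness constants are $K^{O(1)}$. For a small absolute constant $c'$, (6) gives property 2. The preceding paragraph gives property 3. ∎
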